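\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Res}{\mathcal R_h}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Stopped-Step Certificates for Dynamic Time-to-Collision:\\
Global ReLU Brackets and Matching Size Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic time-to-collision (TTC) solves a stopped-step Bellman equation,
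and the residual of that equation certifies the error of an
approximation. We determine how large a ReLU network must be for this
certificate to give accuracy $\eps$ at step $h$. The prediction field is
bounded, measurable in time and Lipschitz in a state of dimension
$d\ge2$. The collision set is compact and satisfies an interior cone
condition. We construct two explicit networks of size
$O(h^{-1}\eps^{-d})$ and depth $O(\log(1/\eps))$ that bracket the TTC at
every collision-free state, including those where it is discontinuous.
On full steps they are an exact subsolution and an exact supersolution.
The bracket has width $O(\eps)$ and the upper network has residual
$O(h\eps)$, in the mean on bounded sets and uniformly along complete,
uniformly transversal trajectories. For $h\le1/8$ and small $\eps$, this
size is worst-case optimal up to a constant among all parametrizations
that depend continuously on the field. For ReLU networks with arbitrary
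weights, the optimal product of size and depth is $h^{-1}\eps^{-d}$ up
to logarithmic factors.
\end{abstract}

\section{Introduction}

Dynamic time-to-collision (TTC) is the time that a prediction flow takes
to reach a collision set. It serves as a feedback signal in
car-following models \cite{MYD}, where it is evaluated many times. One
would therefore like to replace it by a network whose error can be
certified.

Nick Zinat Matin \cite{src} characterizes the TTC $V$ by a stopped-step
Bellman equation with step $h$ and proves two theorems. The first bounds
the error of a candidate by its residual along a complete trajectory,
multiplied by the number of steps, plus its error at the endpoint
\cite[Thm.~5]{src}. The second gives a ReLU network of size
$O(\eps^{-(d+1)}\log(1/\eps))$ and depth $O(\log(1/\eps))$, with error
$\eps$ and residual $2\eps$ on a compact set of states whose contact is
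transversal \cite[Thm.~8]{src}. Here $d$ is the state dimension. The two
theorems do not combine, because the residual is not controlled up to
impact \cite[Rem.~9]{src}. Moreover, certifying accuracy $\eps$ takes a
residual of order $h\eps$, for which the size bound exceeds
$(h\eps)^{-(d+1)}$. Finally, no approximation is obtained near grazing
contact, where $V$ can jump.

We address these three points and prove matching lower bounds. For
$d\ge2$, a bounded field that is measurable in time and Lipschitz in the
state, and a compact collision set with an interior cone condition, the
results are as follows.
\begin{itemize}
\item Two optimization-free networks of size $O(h^{-1}\eps^{-d})$ and
depth $O(\log(1/\eps))$ satisfy $W_-\le V\le W_+$ at all collision-free
states, with residuals of the correct sign on every full step. The width
is $O(\eps)$ and the residual of $W_+$ is $O(h\eps)$. These two bounds
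hold in the mean on bounded sets with no transversality assumption, and
pointwise along uniformly transversal trajectories
(Theorem~\ref{thm:main}).
\item Under the hypotheses of \cite{src} alone, with $d\ge2$, the error
and residual of \cite[Thm.~8]{src} are attained with size
$O(\eps^{-d})$, all the way to impact. With size $O(h^{-1}\eps^{-d})$,
the certificate of \cite[Thm.~5]{src} applies and returns $3\eps$
(Corollary~\ref{cor:local}).
\item The factor $h^{-1}$ is the price of certification. For $h\le1/8$
and small $\eps$, every parametrization that is continuous in the field
needs $ch^{-1}\eps^{-d}$ parameters in the worst case, even for a mean
version of the certificate (Theorem~\ref{thm:lower}).
\item In the same range, for ReLU networks with arbitrary weights, the
optimal product of size and depth is $h^{-1}\eps^{-d}$ and the optimal
size is $h^{-1/2}\eps^{-d/2}$, both up to logarithms
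(Theorems~\ref{thm:lower} and~\ref{thm:deep}).
\end{itemize}

The closest general result is the optimal rate for Lipschitz functions
\cite{Yar,SYZ}. Applied to $V$ on a transversal compact set, it gives
residual $h\eps$ with size $O((h\eps)^{-(d+1)})$ for continuously chosen
weights, and $O((h\eps)^{-(d+1)/2})$ at unrestricted depth. For
characteristics of transport equations, Laakmann and Petersen \cite{LP}
obtain the size exponent $(d+1)/k$ for $C^k$ fields without parameters,
and Dahmen \cite{Dah} obtains $d+1$ for Lipschitz fields with affine
parameters. Those bounds concern approximation error and not residuals.
Liu \cite{Liu} bounds errors by differential residuals, and Givens et
al.\ \cite{Giv} use neural subsolutions for conservative reachability.

Several of our tools are borrowed. Growing tubes around simulated
trajectories come from simulation-based verification \cite{DMV}, and
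storing differences on coarser grids is the sparse-grid principle
\cite{BG}. Interior ball and cone conditions are known to give perimeter
bounds for reachable sets and fronts \cite{CC,BCLM};
Proposition~\ref{prop:margin} is an estimate of that type. The lower
bounds use the antipodal argument of \cite{DHM} and, as in \cite{Yar},
capacity bounds for networks. The deep construction uses bit extraction
\cite{BMM,Yar} and medians of shifted copies \cite{LSYZ,Sie}. What is
new is a network that respects the Bellman inequalities across
discontinuities, and a proof that a small residual forces a candidate to
resolve the field at time scale $h$.

\section{Prediction Dynamics and Contact Times}

\subsection{Prediction dynamics}

Time is scaled so that the horizon is $1$. We write $|\cdot|$ for the
maximum norm, $\bar B(p,r)$ for its closed balls, and
$[u]=\min\{1,\max\{0,u\}\}$. The prediction model is $\dot y=G(t,y)$ in
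$\RR^d$, and the collision set is $Q$.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(H1)] $G:[0,1]\times\RR^d\to\RR^d$ is measurable in $t$, bounded
by $M$ and $L$-Lipschitz in $y$, where $M,L\ge1$.
\item[(H2)] $Q$ is nonempty and compact. There are $\alpha,r_0\in(0,1]$
and a finite set $\mathcal V$ of unit vectors such that every $p\in Q$
\emph{admits} some $v\in\mathcal V$, meaning that
$\bar B(p+uv,\alpha u)\subset Q$ for $0\le u\le r_0$.
\end{itemize}
\end{assumption}

Condition (H2) is the usual interior cone condition: finiteness of
$\mathcal V$ can always be arranged by halving $\alpha$. Unless stated
otherwise, $C$ denotes constants that depend only on $d,M,L,Q$.

For $z=(s,y)$, let $x_z:[0,1]\to\RR^d$ be the trajectory with
$x_z(s)=y$, and put $z_\kappa=(s+\kappa,x_z(s+\kappa))$. By Gronwall's
inequality, any two trajectories satisfy
\begin{equation}\label{eq:gron}
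|(x-x')(t)-(x-x')(t')|\le\bigl(e^{L|t-t'|}-1\bigr)\,|(x-x')(t')|,
\qquad t,t'\in[0,1].
\end{equation}
Their distance thus changes by a factor of at most $\lambda=e^L$, and
$\sup_t|x_z(t)-x_{z'}(t)|\le\lambda(M+1)|z-z'|$.

\subsection{TTC and the stopped-step residual}

The signed distance $\gamma(y)=\dist(y,Q)-\dist(y,\RR^d\setminus Q)$ is
$1$-Lipschitz, and $Q=\{\gamma\le0\}$. For $c\in\RR$ set
\[
\tau_c(z)=\min\bigl(\{1\}\cup\{t\in[s,1]:\gamma(x_z(t))\le c\}\bigr).
\]
The TTC is $V(z)=\tau_0(z)-s$. We study it on
$\Omega=[0,1]\times\{\gamma\ge0\}$, which consists of all collision-free
states and all boundary states. For a step $h\in(0,1]$, the stopped-step
residual of $W:\Omega\to\RR$ is
\[
\Res W(z)=W(z)-\ell-W(z_\ell),\qquad \ell=\min\{h,V(z)\}.
\]
It vanishes where $V=0$; boundary values are accounted for separately.
Summing the residuals of consecutive steps gives the certificate of
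\cite[Thm.~5]{src}:
\begin{equation}\label{eq:cert}
|W(z)-V(z)|\le\lceil V(z)/h\rceil\sup_{0\le\kappa\le V(z)}
|\Res W(z_\kappa)|+|W(z_{V(z)})|.
\end{equation}
Likewise, if $\Res W\ge0$ on $\{V\ge h\}$ and $W\ge V$ on $\{V<h\}$,
then $W\ge V$ on $\Omega$, and the same holds with all inequalities
for $W$ and $\Res W$ reversed. Checking either condition at a point takes
a simulation of length at most $h$.

For $\mu\in(0,1]$, the \emph{uniformly transversal set} $\DD_\mu$
consists of the $z\in\Omega$ for which $\tau=\tau_0(z)\le1-\mu$ and
\begin{equation}\label{eq:trans}
\gamma(x_z(t))\ge\mu(\tau-t)\ \text{ on }[s,\tau],\qquad
\gamma(x_z(t))\le\mu(\tau-t)\ \text{ on }[\tau,\tau+\mu].
\end{equation}
If $z\in\DD_\mu$, then $z_\kappa\in\DD_\mu$ for $0\le\kappa\le V(z)$.

\textbf{The local model.} In \cite{src}, the collision set is
$\{g\le0\}$ for a $C^1$ function $g$ on an open set
$\mathcal O\subset\RR^d$, and the field $\mathsf G$ is given only on
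$\{g\ge0\}$. The field is measurable in $t$, and locally bounded and
locally Lipschitz in $y$ uniformly in $t$. Maximal solutions in
$\{g\ge0\}$ exist on compact intervals, and $\nabla g\cdot\mathsf G$ is
continuous. The transversal domain $\DD$ consists of the states with
$g>0$ whose first contact occurs before the horizon with
$\nabla g\cdot\mathsf G<0$. We call this the \emph{local model}. The
following reduction is proved in the Appendix.

\begin{proposition}[Localization]\label{prop:local}
In the local model, let $D\subset[0,1]\times\{g\ge0\}$ be compact.
Suppose that \textup{(a)} $D\subset\DD$, or \textup{(b)} $\nabla g\ne0$
on $\{g=0\}$. Then there are $G$ and $Q$ satisfying
Assumption~\ref{ass} for which $D\subset\Omega$ and the trajectories
from $D$, up to contact, and their contact times are unchanged. In case
\textup{(a)}, $D\subset\DD_\mu$ for some $\mu>0$.
\end{proposition}

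\subsection{Sensitivity to the collision margin}

Continuous functions cannot in general approximate $V$ uniformly. Take
\[
Q_*=[-1,0]\times[-1,1]^{d-1},\qquad G=-e_1/2,
\]
with $d\ge2$. At $s=0$ and $y=(1/4,y_2,0,\dots,0)$, the TTC jumps from
$1/2$ to $1$ as $y_2$ passes $1$. The accuracy of our networks will
instead be governed by
\[
\omega_\eta=\tau_{-\eta}-\tau_\eta\in[0,1],\qquad\eta>0,
\]
which measures the effect of moving the collision surface by $\eta$.

\begin{proposition}[Margin sensitivity]\label{prop:margin}
Under Assumption~\ref{ass}, $\omega_\eta\le2\eta/\mu^2$ on $\DD_\mu$.
For $0<\eta\le1$ and every $s\in[0,1]$,
\begin{equation}\label{eq:margin}
\int_{\RR^d}\omega_\eta(s,y)\,dy\le C\eta,\qquad
\vol\{|\gamma|<\eta\}\le C\eta .
\end{equation}
\end{proposition}

\begin{proof}
If $\eta\le\mu^2$, then \eqref{eq:trans} gives
$\tau_\eta\ge\tau_0-\eta/\mu$ and $\tau_{-\eta}\le\tau_0+\eta/\mu$.
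Otherwise $\omega_\eta\le1\le\eta/\mu^2$. This proves the first claim.

For $s\le t'<1$ consider the Borel set
\[
Z=\{y:\tau_\eta(s,y)\le t'<\tau_{-\eta}(s,y)\}
=\Bigl\{y:-\eta<\min_{t\in[s,t']}\gamma(x_{(s,y)}(t))\le\eta\Bigr\}.
\]
It suffices to show that $\vol Z\le C\eta$. Integration in $t'$ then
gives the first bound in \eqref{eq:margin}, and $t'=s$ gives the second.

\emph{Step 1: splitting.} Write $[s,t']$ as a union of at most $C$
closed intervals $I$ with $e^{L|I|}-1\le\alpha/2$. For
$v\in\mathcal V$, let $Z_{I,v}$ be the set of $y\in Z$ such that
$|x_{(s,y)}(t)-p|\le\eta$ for some $t\in I$ and some $p\in Q$ admitting
$v$. These sets are closed in $Z$ and cover it. Let $Z'$ be the image of
$Z_{I,v}$ under the flow from time $s$ to time $\min I$. It lies within
distance $M+1$ of $Q$, and $\vol Z_{I,v}\le\lambda^d\vol Z'$.

\emph{Step 2: $Z'$ is thin in direction $v$.} Suppose that $w$ and
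$w+uv$ lie in $Z'$ with $4\eta/\alpha\le u\le r_0$. Let $t,p$ be the
time and point associated with $w$. By \eqref{eq:gron}, the trajectory
through $(\min I,w+uv)$ is within $\eta+\alpha u/2$ of $p+uv$ at time
$t$. By (H2), the ball of radius $\alpha u/2-\eta\ge\eta$ about its
position lies in $Q$. Hence $\gamma\le-\eta$ there, contrary to the
definition of $Z$. Every segment of length $r_0$ parallel to $v$
therefore meets $Z'$ in a set of diameter at most $4\eta/\alpha$.
Fubini's theorem gives $\vol Z'\le C\eta$, and we sum over $I$ and $v$.
\end{proof}

\section{Explicit ReLU Brackets}

A network is a finite acyclic graph of affine and ReLU units, with skip
connections allowed. Its size is the number of units and edges, and its
depth is the length of its longest path. In this section and in
Section~\ref{sec:deep}, Assumption~\ref{ass} holds and
\begin{equation}\label{eq:param}
d\ge2,\qquad h\in(0,1],\qquad \eps=2^{-J}\ \ (J=1,2,\dots),\qquad
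n=h^{-1}\eps^{-d}.
\end{equation}

We will need $O(\eps^{-d})$ trajectories, each to accuracy $h\eps$.
Storing them separately would cost $n/\eps$. The difference of two
nearby trajectories varies slowly, and this saves the factor $1/\eps$. A
set is \emph{$r$-separated} if its points are at mutual distance at
least $r$.

\begin{lemma}[Shared storage]\label{lem:bank}
Let $A\subset[0,1]\times\RR^d$ be $\eps$-separated. Suppose that for
$0\le j\le J$ its $2^{-j}$-separated subsets have at most $C_02^{jd}$
points. Then a network of size at most $CC_0n$ and depth at most $CJ$
computes functions $\hat x_a$, $a\in A$, with
\begin{equation}\label{eq:bank}
|\hat x_a(s)-x_a(s)|\le h\eps/2,\qquad s\in[0,1].
\end{equation}
Its architecture is the same for all $G$ satisfying \textup{(H1)}. Its
weights are fixed affine functions of at most $CC_0n$ samples $x_a(t)$,
and \eqref{eq:bank} persists if each sample has an error of at most
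$h\eps/(12J)$.
\end{lemma}

\begin{proof}
Let $A_j$ be a maximal $2^{-j}$-separated subset of $A$, so that
$A_J=A$. Give each $a\in A_j$, $j\ge1$, a parent $a'\in A_{j-1}$ with
$|a-a'|<2^{1-j}$. Put $u_{j,a}=x_a-x_{a'}$, and $u_{0,a}=x_a$ for
$a\in A_0$. By (H1) and \eqref{eq:gron}, $u_{j,a}$ is Lipschitz in time
with constant $C_12^{-j}$, where $C_1=2L\lambda(M+1)$.

Interpolate $u_{j,a}$ linearly on
$m_j=\lceil16C_1h^{-1}2^{3(J-j)/2}\rceil$ equal subintervals. The error
is at most $C_12^{-j}/m_j\le2^{-(J-j)/2}h\eps/16$. Let $\hat x_a$ be the
sum of the $J+1$ interpolants along the chain of parents of $a$. The
interpolation errors sum to less than $h\eps/4$. Sample errors add at
most $(2J+1)h\eps/(12J)\le h\eps/4$.

Each interpolant is a linear combination of $m_j+1$ fixed hat functions.
The partial sums are formed once for each node of the tree, level by
level. The depth is $J+O(1)$, and the size is at most
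\[
C\sum_{j=0}^J\#A_j\,m_j\le
CC_0\,n\sum_{j=0}^J2^{-(d-3/2)(J-j)}\le CC_0\,n.\qedhere
\]
\end{proof}

\begin{theorem}[Global certified brackets]\label{thm:main}
Under Assumption~\ref{ass} and \eqref{eq:param}, there are ReLU networks
$W_-,W_+$ of size at most $Ch^{-1}\eps^{-d}$ and depth at most
$C\log(1/\eps)$ with the following properties.
\begin{itemize}
\item[\textup{(i)}] $W_-\le V\le W_+$ on $\Omega$, and
$\Res W_-\le0\le\Res W_+$ wherever $V\ge h$.
\item[\textup{(ii)}] The defect $\Delta=W_+-W_-+h^{-1}|\Res W_+|$
satisfies
\[
\int_B\Delta(s,y)\,dy\le C(1+\vol B)\,\eps,\qquad
\sup_{\DD_\mu}\Delta\le C\eps/\mu^2,
\]
for all $s\in[0,1]$, all Borel sets $B\subset\{\gamma\ge0\}$ and all
$\mu\in(0,1]$.
\item[\textup{(iii)}] The architectures are the same for all $G$
satisfying \textup{(H1)}. The weights are fixed affine functions of at
most $Cn$ samples of at most $C\eps^{-d}$ trajectories, whose starting
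points and sampling times do not depend on $G$. Statements \textup{(i)}
and \textup{(ii)} persist under sample errors of at most $h\eps/(12J)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: probes and tubes.} Set
\[
\rho_0=\lambda(M+1+\lambda)+2,\qquad \rho(s)=\rho_0e^{2Ls},\qquad
K=\lambda(\rho(1)+1)+\lambda+M.
\]
Let $c_-=0$, $c_+=-2K\eps$, and $t_k=k\eps$ for $0\le k<2^J$. Let
$P_\pm$ be a maximal $\eps$-separated subset of $\{\gamma=c_\pm\}$. For
each $k$ and $p\in P_\pm$, the \emph{probe} $x_{k,p}$ is the trajectory
through $(t_k,p)$. For later use, note that Steps 2, 4 and 5 only
require a trajectory with
\begin{equation}\label{eq:probe}
|x_{k,p}(t_k)-p|\le\lambda\eps .
\end{equation}

Lemma~\ref{lem:bank} applies to $A=\{t_k\}_k\times P_\pm$ with $C_0=C$.
Indeed, open cubes of side $2^{-j}$ centered at $2^{-j}$-separated points
of $A$ are disjoint. They lie in
$[-1,2]\times\{|\gamma|<(2K+1)2^{-j}\}$, which has volume at most
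$C2^{-j}$ by \eqref{eq:margin} and the boundedness of $Q$. So there are
at most $C2^{jd}$ of them.

Let $\hat x_{k,p}$ be the resulting approximations. Let $\hat\rho$ be
continuous and piecewise linear on at most $C/h$ equal subintervals, with
$|\hat\rho-\rho|\le h/2$. Define
\begin{align*}
\phi^+_{k,p}(z)&=\bigl[\hat\rho(s)-|y-\hat x_{k,p}(s)|/\eps\bigr],
&&p\in P_+,\\
\phi^-_{k,p}(z)&=\bigl[\hat\rho(1-s)-|y-\hat x_{k,p}(s)|/\eps\bigr],
&&p\in P_-,
\end{align*}
and $H_k^\pm=\max_{p\in P_\pm}\phi^\pm_{k,p}$, with $\max\varnothing=0$.
Thus $\phi^+$ describes a growing tube and $\phi^-$ a shrinking one.

\emph{Step 2: four properties.} For $z\in[0,1]\times\RR^d$, and with all
times in $[0,1]$, we claim:
\begin{itemize}
\item[(P1)] If $\gamma(x_z(t))=c_\pm$ for some $t$ with
$|t-t_k|\le\eps$, then $H_k^\pm(z)=1$.
\item[(P2)] If $H_k^\pm(z)>0$, then $\gamma(x_z(t))\le c_\pm+K\eps$
whenever $|t-t_k|\le\eps$.
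\item[(P3)] $H_k^+(z_h)\ge H_k^+(z)$ and $H_k^-(z_h)\le H_k^-(z)$.
\item[(P4)] $|H_k^+(z_\kappa)-H_k^+(z)|\le Ch$ for $0\le\kappa\le h$.
\end{itemize}
For a given probe, put $q(t)=|x_z(t)-x_{k,p}(t)|/\eps$,
$\psi^+(t)=\rho(t)-q(t)$ and $\psi^-(t)=\rho(1-t)-q(t)$. At
$(t,x_z(t))$, the expression inside the bracket defining
$\phi_{k,p}^\pm$ differs from $\psi^\pm(t)$ by at most $h\le1$.

For (P1), choose $p\in P_\pm$ within $\eps$ of $x_z(t)$. Then
$q(t_k)\le M+1+\lambda$, so $q(s)\le\rho_0-2$ and $\psi^\pm(s)\ge2$.
Hence $\phi^\pm_{k,p}(z)=1$.

For (P2), $\phi^\pm_{k,p}(z)>0$ implies $\psi^\pm(s)>-1$, and therefore
\begin{equation}\label{eq:active}
q\le\lambda(\rho(1)+1)\le K\quad\text{on }[0,1].
\end{equation}
With \eqref{eq:probe}, this gives $|x_z(t)-p|\le K\eps$ for
$|t-t_k|\le\eps$, and $\gamma(p)=c_\pm$.

For (P3), it suffices to treat a probe with $\phi^+_{k,p}(z)>0$. Then
$q(s)\le\rho(s)+1$, and \eqref{eq:gron} gives
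\[
\psi^+(s+h)-\psi^+(s)\ge(e^{2Lh}-1)\rho(s)-(e^{Lh}-1)q(s)
\ge(e^{Lh}-1)(\rho(s)-1)\ge2h.
\]
This gain absorbs the two approximation errors, so
$\phi^+_{k,p}(z_h)\ge\phi^+_{k,p}(z)$. Reversing time gives the claim for
$\phi^-$.

For (P4), a cutoff that is positive at $z$ or at $z_\kappa$ satisfies
\eqref{eq:active}. Then $\psi^+$ is Lipschitz with constant
$2L\rho(1)+LK$, and the cutoff changes by at most $(2L\rho(1)+LK+2)h$.

\emph{Step 3: the networks.} The gate $\chi_k(s)=[1+(t_k-s)/\eps]$
discards contacts in the past. It is nonincreasing in $s$, equals $1$ if
$t_k\ge s$, and vanishes if $t_k\le s-\eps$. Set
\begin{equation}\label{eq:T}
E_k^\pm=\min\{\chi_k,H_k^\pm\},\qquad
T_\pm=1-\eps\sum_{k=0}^{2^J-1}\max_{i\le k}E_i^\pm,
\end{equation}
and
\[
W_+=T_+-s,\qquad W_-=T_--s-\eps .
\]
The maximum or minimum of two numbers takes a bounded number of units.
With binary trees, the cutoffs and all the $H_k^\pm$ cost
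$O(\eps^{-d})$, the maxima in \eqref{eq:T} cost $O(\eps^{-2})$, and the
depth is $O(J)$. With Lemma~\ref{lem:bank}, this proves the size and
depth bounds. It also proves (iii), since the other steps use the samples
only through \eqref{eq:bank}.

\emph{Step 4: the bracket.} Two rules follow from \eqref{eq:T}. If
$E_k^\pm=1$, then $T_\pm\le t_k$. If $\theta\le1$ and $E_k^\pm=0$
whenever $t_k<\theta$, then $T_\pm\ge\theta$.

Let $z\in\Omega$ and $\theta=\tau_{c_\pm}(z)$. If $\theta\le1-\eps$,
then $\gamma(x_z(\theta))=c_\pm$, because $\gamma(y)\ge0\ge c_\pm$. By
(P1),
\begin{equation}\label{eq:fire}
E^\pm_{\lceil\theta/\eps\rceil}(z)=1 .
\end{equation}
Hence $T_\pm(z)\le\theta+\eps$. This also holds if $\theta>1-\eps$,
since $T_\pm\le1$.

Conversely, suppose that $E_k^\pm(z)>0$. Then $t_k>s-\eps$, so (P2)
applies at $t=\max\{s,t_k\}$. For the minus sign it gives
$t_k\ge\tau_{K\eps}(z)-\eps$. For the plus sign it gives
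$\gamma(x_z(t))<0$. Then $t\ne s$, and so $t_k=t\ge\tau_0(z)$.
Altogether,
\begin{equation}\label{eq:sandwich}
\tau_{K\eps}-2\eps\le s+W_-\le\tau_0\le s+W_+\le\tau_{-2K\eps}+\eps
\quad\text{on }\Omega .
\end{equation}

\emph{Step 5: residuals.} Let $z\in\Omega$ and $\ell=\min\{h,V(z)\}$.
Then $\Res W_\pm(z)=T_\pm(z)-T_\pm(z_\ell)$. If $\ell=h$, (P3) and the
monotonicity of the gates give $E_k^-(z_h)\le E_k^-(z)$. Hence
$\Res W_-(z)\le0$.

The points $z$ and $z_\ell$ lie in $\Omega$ and have the same $\tau_0$
and the same $\tau_{c_+}$. At both points, $E_k^+=0$ if $t_k<\tau_0$, by
Step 4, and $E_k^+=H_k^+$ if $t_k\ge\tau_0$, since the gate is then $1$.
So (P3) gives $\Res W_+(z)\ge0$ when $\ell=h$. This proves (i).

For any $\ell$, the $k$th summand of $T_+$ vanishes at both points if
$t_k<\tau_0$. By \eqref{eq:fire}, it equals $1$ at both points if
$t_k\ge\tau_{c_+}$. At most $1+(\tau_{c_+}-\tau_0)/\eps$ summands
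remain, and each changes by at most $Ch$, by (P4). Thus
$|\Res W_+|\le Ch(\tau_{c_+}-\tau_0+\eps)$. With \eqref{eq:sandwich},
\[
\Delta\le C(\omega_{2K\eps}+\eps)\quad\text{on }\Omega .
\]
Now (ii) follows from Proposition~\ref{prop:margin} if $2K\eps\le1$, and
from $\omega_{2K\eps}\le1<2K\eps$ otherwise.
\end{proof}

\begin{corollary}[Certification along complete trajectories]
\label{cor:local}
In the local model with $d\ge2$, let $D\subset\DD$ be compact. There is a
constant $C_D$, depending on the model and on $D$, with the following
property. For all $h\in(0,1]$ and $\eps\in(0,1/2]$, some ReLU network $W$
of size at most $C_Dh^{-1}\eps^{-d}$ and depth at most
$C_D\log(1/\eps)$ satisfies
\[
0\le W-V\le\eps,\qquad |\Res W|\le h\eps
\]
at every $z_\kappa$ with $z\in D$ and $0\le\kappa\le V(z)$. The
right-hand side of \eqref{eq:cert} is at most $3\eps$ at these points.
The network for $h=1$ has size at most $C_D\eps^{-d}$ and has residual at
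most $\eps$ there for every step length.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:local}, these points lie in some $\DD_\mu$.
Take $W=W_+$ from Theorem~\ref{thm:main}, with a dyadic accuracy of order
$\mu^2\eps/C$. Then \eqref{eq:cert} gives at most
$(V+h)\eps+\eps\le3\eps$. For the last claim, the residual at any step
length is a difference of two values of $W-V$.
\end{proof}

\textbf{The optimal velocity model.} In the car-following application of
\cite{src}, $d=3$ and $g$ is the gap, which is a state coordinate.
Corollary~\ref{cor:local} lowers the size for accuracy $\eps$ from
$O(\eps^{-4}\log(1/\eps))$ to $O(\eps^{-3})$. Case (b) of
Proposition~\ref{prop:local} also applies. For every bounded measurable
leader acceleration and every compact set of initial data with
nonnegative gap, networks of size $O(h^{-1}\eps^{-3})$ therefore give a
certified bracket of mean width $O(\eps)$. Grazing and noncolliding
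states are included.

\begin{remark}[Scope of Theorem~\ref{thm:main}]
The constants grow exponentially with $L$ and $d$, and the construction
needs valid bounds $M$ and $L$. The residual signs are asserted on full
steps only; on a shorter last step, the bracket itself is checked. For
$d=1$, the proof gives size $O(nJ^2)$: take
$m_j=\lceil4C_1(J+1)h^{-1}2^{J-j}\rceil$ and compute the maxima in
\eqref{eq:T} by doubling.
\end{remark}

\section{The Cost of a Certificate}

Accuracy $\eps$ alone costs $O(\eps^{-d})$, by the case $h=1$ above. We
now show that the extra factor $h^{-1}$ is necessary, even on a
uniformly transversal set and for a residual that is small only in the
mean. Take $Q=Q_*$ and
\[
B_*=[1/4,3/8]^d,\qquad
D_*=\{(s,y):0\le s\le1/4,\ y+se_1/2\in B_*\}.
\]
Let $\mathcal G_*$ be the set of fields that satisfy (H1) with $M=L=1$
and for which $D_*\subset\DD_{1/4}$. We give it the supremum norm. For a
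Borel function $W$, define
\[
\mathcal E(W;G)=\int_{D_*}\bigl(|W-V|+h^{-1}|\Res W|\bigr)\,dz,
\]
where $V$ and $\Res$ are those of $G$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is $c>0$, depending only on $d$, such that the following holds for
$0<h\le1/8$, $0<\eps\le c$ and $n=h^{-1}\eps^{-d}$. Suppose that each
$G\in\mathcal G_*$ is assigned a Borel function $W_G$ with
$\mathcal E(W_G;G)\le\eps$.
\begin{itemize}
\item[\textup{(i)}] If $W_G$ is determined by $\theta(G)$ for a
continuous map $\theta:\mathcal G_*\to\RR^N$, then $N\ge cn$.
\item[\textup{(ii)}] If each $W_G$ is a ReLU network of size at most $N$
and depth at most $\Lambda$, with architecture and weights depending
arbitrarily on $G$, then $N\Lambda\ge cn/\log^2n$. In particular,
$N\ge\sqrt{cn}/\log n$.
\end{itemize}
\end{theorem}

\begin{proof}
Constants in this proof depend only on $d$.

\emph{Step 1: a family of fields.} Use the volume-preserving coordinates
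$(s,w)$ with $w=y+se_1/2$. Split $B_*$ into $k^d$ cubes $S$ of side
$r=1/(8k)$, where $k$ is chosen below. Let $I_i=[2ih,2(i+1)h)$ for
$0\le i<\lfloor1/(8h)\rfloor$. The sets $I_i\times S$ are the
\emph{cells}, and their number is $\nu\ge k^d/(16h)$. For
$\sigma\in[-1,1]^\nu$ put
\[
G_\sigma=(-\tfrac12+u_\sigma)e_1,\qquad
u_\sigma(t,w)=\sum_{i,S}\sigma_{i,S}\,\mathbf 1_{I_i}(t)
\min\{r/8,\dist(w,\RR^d\setminus S)\}.
\]
The function $u_\sigma$ is $1$-Lipschitz in $w$, is bounded by $1/64$,
and vanishes for $t\ge1/4$. The dynamics are $\dot w=u_\sigma e_1$, and
they map each cube onto itself.

A trajectory from $D_*$ reaches $Q_*$ at time
$\tau^\sigma=2w_1(1/4)\in[1/2,3/4]$. Along it $\gamma=y_1$, which
decreases at a rate of at least $1/4$. Hence $G_\sigma\in\mathcal G_*$,
and $V\ge1/4>h$ on $D_*$. By \eqref{eq:gron}, for two points of $D_*$,
\begin{equation}\label{eq:slope}
|\tau^\sigma(s,w+ae_1)-\tau^\sigma(s,w)|\ge2e^{-1/4}|a|\ge|a|.
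\end{equation}

\emph{Step 2: one candidate cannot serve two distant fields.} Fix $W$ and
put $T=W+s$. Write $R_\sigma(z)=|T(z)-T(z_h)|$ for the absolute residual
under $G_\sigma$. Consider a cell on which $\sigma=1$ and $\sigma'=-1$,
and translate its cube to $[0,r]^d$. Take $s$ in the first half of its
time interval and $w^0\in[r/4,3r/8]^d$. Let
\[
w^j=w^0+j\,\frac{hr}{4}\,e_1,\qquad 0\le j\le m=\lfloor1/h\rfloor .
\]
These points lie in $[r/8,7r/8]^d$, where the two velocities $\dot w$
are $\pm(r/8)e_1$. The step of $G_\sigma$ from $(s,w^j)$ and the step of
$G_{\sigma'}$ from $(s,w^{j+1})$ therefore end at the same point.
Consequently
\[
|T(s,w^{j+1})-T(s,w^j)|\le R_\sigma(s,w^j)+R_{\sigma'}(s,w^{j+1}).
\]
Sum over $j$ and use \eqref{eq:slope} with $a=mhr/4\ge r/8$:
\[
\frac r8\le|T-\tau^\sigma|(s,w^0)+|T-\tau^\sigma|(s,w^m)
+\sum_{j<m}\bigl(R_\sigma(s,w^j)+R_{\sigma'}(s,w^{j+1})\bigr).
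\]
Integration over $s$ and $w^0$ yields
\[
h(r/8)^{d+1}\le\int_{\text{cell}}
\bigl(2|T-\tau^\sigma|+h^{-1}R_\sigma+h^{-1}R_{\sigma'}\bigr).
\]
The case $\sigma=-1$, $\sigma'=1$ is symmetric.

Call $\sigma$ and $\sigma'$ \emph{distant} if their product is $-1$ on at
least $\nu/4$ cells. Since $\nu hr^d\ge8^{-d}/16$, summing over those
cells gives $\mathcal E(W;G_\sigma)+\mathcal E(W;G_{\sigma'})\ge c_1r$
with $c_1=8^{-2d-1}/128$. For $\eps\le c_1/32$, choose
$k=\lfloor c_1/(32\eps)\rfloor$. Then $\nu\ge c_2n$, and
\begin{equation}\label{eq:sep}
\mathcal E(W;G_\sigma)+\mathcal E(W;G_{\sigma'})\ge4\eps
\quad\text{for all $W$ and all distant $\sigma,\sigma'$.}
\end{equation}

\emph{Step 3: continuous parametrizations.} Suppose that $N\le\nu/2$.
For $a$ on the unit sphere of $\RR^{N+1}$, the polynomial
$f_a(i)=\sum_{j=0}^Na_ji^j$ has at most $N$ zeros. By compactness there
is $\beta>0$ such that, for every $a$, $|f_a(i)|\ge\beta$ for at least
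$\nu-N$ of the indices $i=1,\dots,\nu$. Let $\sigma_i(a)$ be
$f_a(i)/\beta$ truncated to $[-1,1]$. The map $a\mapsto\sigma(a)$ is
continuous and odd, and $\sigma(a)$ and $\sigma(-a)$ are distant. By the
Borsuk--Ulam theorem, $\theta(G_{\sigma(a)})=\theta(G_{\sigma(-a)})$ for
some $a$. These two fields receive the same candidate, which contradicts
\eqref{eq:sep}. This proves (i).

\emph{Step 4: arbitrary networks.} We may assume $2\le N\le n$. By
Hoeffding's inequality, at most a fraction $e^{-\nu/8}$ of
$\{\pm1\}^\nu$ fails to be distant from a given sign vector. Greedy
selection gives at least $e^{\nu/8}$ pairwise distant sign vectors. For
each of them, let $T_\sigma=[W_{G_\sigma}+s]$. This truncation increases
neither the error nor the absolute residual, and adds $O(1)$ to the size
and depth.

Let $D'=[0,1/2]\times B_*$ in the coordinates $(s,w)$. The map
$z\mapsto z_h$ sends $D_*$ into $D'$ and has an $e^h$-Lipschitz inverse
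on each time slice. By \eqref{eq:sep}, two distinct selected vectors thus
satisfy
\[
2\eps\le\mathcal E(T_\sigma-s;G_{\sigma'})
-\mathcal E(T_{\sigma'}-s;G_{\sigma'})
\le Ch^{-1}\|T_\sigma-T_{\sigma'}\|_{L^1(D')}.
\]

We use two known bounds. A fixed ReLU architecture of size $N$ and depth
$\Lambda$ has pseudo-dimension $O(N\Lambda\log N)$ \cite{BHLM}. A class
of $[0,1]$-valued measurable functions of pseudo-dimension $p$ has at most
$e(p+1)(2e/\xi)^p$ elements that are pairwise $\xi$-separated in $L^1$ of
a probability measure, for $0<\xi\le1$ \cite{Hau}. There are at most
$e^{CN\log N}$ architectures of size $N+O(1)$. Taking $\xi=h\eps/C$, we
obtain
\[
\nu/8\le CN\Lambda\log N\,\log\bigl(1/(h\eps)\bigr)\le CN\Lambda\log^2n.
\]
This proves (ii); its last claim holds because depth is at most size.
\end{proof}

The weights in Theorem~\ref{thm:main} depend continuously on $G$, by
(iii) and Gronwall's inequality, and $\mathcal E(W_+;G)\le C\eps$. For
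$d\ge2$, the smallest $N$ in Theorem~\ref{thm:lower}(i) is therefore of
exact order $h^{-1}\eps^{-d}$.

\begin{remark}[One-sided certificates cost as much]
Let $G=G_\sigma$. Suppose that $f=W-V\ge0$ on $D'$, that $\Res W\ge0$ on
$D_*$, and that $f$ has integral at most $\eps$ on each time slice of
$D_*$. Along a trajectory, $\Res W=f(s)-f(s+h)$, and its integral over
$[0,1/4]$ is at most $\int_0^hf$. The flow distorts volume by a bounded
factor, so $\mathcal E(W;G)\le C\eps$. Subsolutions are symmetric. Both
lower bounds thus apply to either side of a bracket that has property (i)
of Theorem~\ref{thm:main} and mean width $O(\eps)$ on each time slice,
even if no bound on the residual is required.
\end{remark}

\section{Trading Size for Depth}\label{sec:deep}

The bound of Theorem~\ref{thm:lower}(ii) is attained, up to logarithms,
over the whole range of depths.

\begin{theorem}[Deep brackets]\label{thm:deep}
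Under Assumption~\ref{ass} and \eqref{eq:param}, let
$1\le\Lambda\le\sqrt n$ be an integer. There are ReLU networks of size at
most $C(n/\Lambda)\log^Cn$ and depth at most $C\Lambda\log^Cn$ that
satisfy \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
We treat each sign separately and keep the notation of
Theorem~\ref{thm:main}. Choose an integer $R$ such that the closed
$(M+K)$-neighborhood of $Q$ lies in $(-R,R)^d$. By the proof of (P2),
$T_\pm=1$ if $|y|\ge R$. Truncating each coordinate of $y$ to $[-R,R]$
does not change $T_\pm$, so we may assume $|y|\le R$.

\emph{Step 1: a table.} Let $R'=\lceil R+M\rceil$ and
$Y_j=2^{-j}\ZZ^d\cap[-R',R']^d$. For $a\in Y_J$, write $x_a$ for the
trajectory through $(0,a)$. As the probe for $(k,p)$, take $x_a$ with
$a\in Y_J$ nearest to $x_{(t_k,p)}(0)$. Then \eqref{eq:probe} holds.
Apply Lemma~\ref{lem:bank} to $\{0\}\times Y_J$. Within the allowed
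errors, take the samples and the nodal values of $\hat\rho$ to have
$O(\log n)$ binary digits. The resulting $W_\pm$ satisfy (i) and (ii).

A cutoff now depends only on the label $a$ of its probe; call it
$\phi_a$. Let $\mathcal I_a$ be the sorted list of those $k$ for which
$x_a$ is the probe of some pair $(k,p)$. The lists have total length
$O(\eps^{-d})$. The samples, parents, lists and their addresses, together
with $\hat\rho$, fit in a table of $O(n\log n)$ bits.

\emph{Step 2: evaluation with few queries.} Let the coordinates of $z$
have $O(\log n)$ binary digits. Any one value $\hat x_a(s)$ is computed
exactly from $O(J)$ table entries. Put $y_0=x_z(0)$ and
$K'=\lambda(\lambda+1)$. We find successively $a_j\in Y_j$ with
$|a_j-y_0|\le K'2^{-j}$, by minimizing $|\hat x_a(s)-y|$ over $O(1)$
candidates. For $j=0$, the candidates are all points of $Y_0$. For
$j\ge1$, they are the points of $Y_j$ within $(2K'+1)2^{-j}$ of
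$a_{j-1}$. A point of $Y_j$ nearest to $y_0$ is always a candidate. Hence
$|x_{a_j}(s)-y|\le\lambda2^{-j}+\eps$, and \eqref{eq:gron} gives
$|a_j-y_0|\le K'2^{-j}$.

By \eqref{eq:active}, $\phi_a(z)$ can be positive only for the $O(1)$
labels within $(K+K')\eps$ of $a_J$. The $k$th summand in \eqref{eq:T} is
\[
\max_a\ \max_{i\in\mathcal I_a,\ i\le k}\min\{\chi_i(s),\phi_a(z)\}.
\]
In each list, only the first two entries with $t_i>s-\eps$ matter:
earlier entries have gate $0$, and the second one already has gate $1$.
Binary search finds them. The summand is then a step function of $k$
with $O(1)$ known jumps, and its sum takes $O(1)$ arithmetic operations.

All arithmetic here is exact on numbers with $O(\log n)$ digits.
Unrolling the procedure gives a Boolean circuit for $T_\pm(z)$ with at
most $C\log^Cn$ gates, where a gate may also query one bit of the table.

\emph{Step 3: ReLU realization of the circuit.} NOT and AND are $1-u$ and
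$(u+v-1)_+$. For a query, split the table into words of $\Lambda$ bits,
and let the circuit compute the index of the word and the offset $o$. A
piecewise linear function of size $O(n\log n/\Lambda)$ and bounded depth
maps the index to the word $\xi=\sum_{i=1}^\Lambda\beta_i2^{-i}$. The
recursion
\begin{equation}\label{eq:bits}
\beta=[1+2^\Lambda(\xi-1/2)],\qquad \xi\leftarrow2\xi-\beta
\end{equation}
reads off its digits, and $\sum_i(\beta_i-|i-o|)_+=\beta_o$. Since
$\Lambda\le n/\Lambda$, the circuit becomes a network of the stated size
and depth.

\emph{Step 4: real inputs.} The function $T_\pm$ is Lipschitz with
constant at most $Cn^C$. Choose a dyadic mesh $\zeta=2^{-O(\log n)}$ over
which it varies by at most $h\eps/2$, and let $m=d+1$. After rescaling,
$O(\log n)$ rounds of \eqref{eq:bits}, with $2^\Lambda$ replaced by a
sufficiently steep slope, produce the digits of a coordinate rounded down
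to $\zeta\ZZ$. They are correct unless that coordinate is within
$\zeta/(8m)$ of $\zeta\ZZ$.

Run $2m+1$ copies of the network on the inputs
$z+\frac{i\zeta}{2m+1}(1,\dots,1)$, $0\le i\le2m$. Each coordinate
spoils at most one copy. At least $m+1$ copies therefore evaluate $T_\pm$
at a point of $[0,1]\times[-R,R]^d$ within $\zeta$ of $z$. The median
$\tilde T_\pm$ of the outputs is computed with $O(1)$ further units and
satisfies $|\tilde T_\pm-T_\pm|\le h\eps/2$.

\emph{Step 5: restoring the inequalities.} Set
\[
\tilde W_+=\tilde T_+-s+\eps(2-s),\qquad
\tilde W_-=\tilde T_--s-\eps-\eps(2-s).
\]
Then $\tilde W_-\le W_-$ and $\tilde W_+\ge W_+$. On a full step, the
term $\pm\eps(2-s)$ adds $\pm h\eps$ to the residual, while replacing
$T_\pm$ by $\tilde T_\pm$ changes it by at most $h\eps$. So (i) is
preserved. The defect grows by at most $7\eps$, so (ii) is preserved.
\end{proof}

\section{Conclusion}

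For bounded Carath\'eodory fields that are Lipschitz in a state of
dimension $d\ge2$, and compact collision sets with an interior cone
condition, dynamic TTC has certified ReLU brackets that remain valid
across grazing. Mean accuracy $\eps$ at step $h$ is achieved with
$O(h^{-1}\eps^{-d})$ weights and logarithmic depth. For small $h$ and
$\eps$, this order is optimal among continuous parametrizations, and
depth reduces the size to its square root, and no further, up to
logarithms. A shorter step thus makes each residual check cheaper but
requires a larger network.

The lower bounds are worst-case statements, and a particular smooth model
may admit smaller networks. The deep networks need high-precision weights
and lack property (iii) of Theorem~\ref{thm:main}. All results concern a
prescribed prediction flow; we make no claim about closed-loop safety.

\appendix[Localization of the prediction model]

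We use two results on the local model. Solutions from a compact set of
data stay in a compact subset of $\{g\ge0\}$ \cite[Lem.~10]{src}. The TTC
is continuous on $\DD$, and the flow from $\DD$ is jointly continuous up
to contact \cite[Prop.~3]{src}.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
\emph{Step 1: the field.} Let $X\subset\{g\ge0\}$ be a compact set that
contains the trajectories from $D$ up to contact or the horizon. As in
\cite{src}, extend each component of $\mathsf G(t,\cdot)$ from $X$ by
McShane's formula. Truncate it at its bound on $X$, and set it to zero on
the exceptional null set of times. The result $G$ satisfies (H1), and by
uniqueness it has the same trajectories from $D$ up to contact.

\emph{Step 2: the collision set.} In case (a), let $Z$ be the set of
impact states from $D$. In case (b), let $Z=X\cap\{g=0\}$. Then $Z$ is
compact and $\nabla g\ne0$ on $Z$. If $Z$ is empty, take for $Q$ a cube
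disjoint from $X$.

Otherwise, for $q\in Z$ choose a unit vector $v$ and $a,r\in(0,1)$ such
that $\bar B(q,3r)\subset\mathcal O$ and $\nabla g\cdot v'<0$ on this
ball whenever $|v'-v|\le a$. Set
\[
Q_q=\bigl(\{g\le0\}\cap\bar B(q,r)\bigr)
+\{uv':0\le u\le r,\ |v'-v|\le a\}.
\]
This compact set lies in $\{g\le0\}$ and coincides with it on
$\bar B(q,r)$. It is a union of translates of one convex body. A convex
body satisfies the interior cone condition, by convexity and the
existence of an inscribed ball, so $Q_q$ satisfies (H2).

Cover $Z$ by finitely many of the open balls $B(q,r)$, and let $Q$ be the
union of the corresponding $Q_q$. Then $Q$ satisfies (H2), lies in
$\{g\le0\}$, and coincides with $\{g\le0\}$ near $Z$. In particular
$Z\subset\partial Q$, $D\subset\Omega$, and the contact times from $D$
are unchanged.

\emph{Step 3: uniform transversality in case \textup{(a)}.} The impact
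points $(\tau,q)$ form a compact set on which $\tau<1$ and
$\nabla g\cdot\mathsf G<0$. By continuity of $\nabla g\cdot\mathsf G$,
there are $c,\mu_0>0$ such that $\tau\le1-\mu_0$ and
$\nabla g(q)\cdot G(t,q)\le-2c$ for a.e.\ $t$ with $|t-\tau|\le\mu_0$.
The field $G$ is bounded and Lipschitz, and $\nabla g$ is uniformly
continuous near $Z$. After shrinking $\mu_0$, we therefore have
\[
\frac{d}{dt}\,g(x_z(t))\le-c\quad\text{for all $z\in D$ and a.e.\ $t$
with }|t-\tau_0(z)|\le\mu_0 .
\]
Let $L_g$ be a Lipschitz constant of $g$ near $Z$. For $x$ close to $Z$
with $g(x)\ne0$, the function $g$ keeps its sign on the open ball of
radius $|g(x)|/L_g$ about $x$. So $\gamma(x)$ has the sign of $g(x)$, and
$|\gamma(x)|\ge|g(x)|/L_g$. Shrinking $\mu_0$ again gives
\eqref{eq:trans} for $|t-\tau|\le\mu_0$ and every
$\mu\le\min\{\mu_0,c/L_g\}$.

On the compact set $\{(z,t):z\in D,\ s\le t\le\tau_0(z)-\mu_0\}$, the
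function $\gamma(x_z(t))$ is continuous and positive. Taking $\mu$ below
its minimum gives \eqref{eq:trans} for the remaining times.
\end{proof}

\begin{thebibliography}{99}

\bibitem{src} H. Nick Zinat Matin, ``A derivative-free Bellman equation
for dynamic time-to-collision: Two-sided certificates and explicit ReLU
approximation,'' arXiv:2611.16663, 2026.

\bibitem{MYD} H. Nick Zinat Matin, Y. Yeo, and M. L. Delle Monache,
``Regularity of the time-to-collision map and convergence of learned
Hamilton--Jacobi solutions,'' preprint, 2026.

\bibitem{Yar} D. Yarotsky, ``Optimal approximation of continuous
functions by very deep ReLU networks,'' in \emph{Proc. COLT}, 2018.

\bibitem{SYZ} Z. Shen, H. Yang, and S. Zhang, ``Optimal approximation
rate of ReLU networks in terms of width and depth,'' \emph{J. Math. Pures
Appl.}, vol. 157, 2022.

\bibitem{LP} F. Laakmann and P. Petersen, ``Efficient approximation of
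solutions of parametric linear transport equations by ReLU DNNs,''
arXiv:2001.11441, 2020.

\bibitem{Dah} W. Dahmen, ``Compositional sparsity, approximation classes,
and parametric transport equations,'' arXiv:2207.06128, 2022.

\bibitem{Liu} J. Liu, ``Verifiable error bounds for physics-informed
neural network solutions of Lyapunov and Hamilton--Jacobi--Bellman
equations,'' \emph{IEEE Control Syst. Lett.}, vol. 10, 2026.

\bibitem{Giv} K. Givens, T. T. Johnson, B. C. Ward, and T. Beckers,
``ConDR: Conservative reachability through neural Hamilton--Jacobi
subsolutions,'' arXiv:2611.06802, 2026.

\bibitem{DMV} P. S. Duggirala, S. Mitra, and M. Viswanathan,
``Verification of annotated models from executions,'' in \emph{Proc.
EMSOFT}, 2013.

\bibitem{BG} H.-J. Bungartz and M. Griebel, ``Sparse grids,'' \emph{Acta
Numerica}, vol. 13, 2004.

\bibitem{CC} P. Cannarsa and P. Cardaliaguet, ``Perimeter estimates for
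reachable sets of control systems,'' \emph{J. Convex Anal.}, vol. 13,
2006.

\bibitem{BCLM} G. Barles, P. Cardaliaguet, O. Ley, and A. Monteillet,
``Uniqueness results for nonlocal Hamilton--Jacobi equations,''
\emph{J. Funct. Anal.}, vol. 257, 2009.

\bibitem{DHM} R. A. DeVore, R. Howard, and C. Micchelli, ``Optimal
nonlinear approximation,'' \emph{Manuscripta Math.}, vol. 63, 1989.

\bibitem{BMM} P. L. Bartlett, V. Maiorov, and R. Meir, ``Almost linear
VC-dimension bounds for piecewise polynomial networks,'' \emph{Neural
Comput.}, vol. 10, 1998.

\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, and S. Zhang, ``Deep network
approximation for smooth functions,'' \emph{SIAM J. Math. Anal.},
vol. 53, 2021.

\bibitem{Sie} J. W. Siegel, ``Optimal approximation rates for deep ReLU
neural networks on Sobolev and Besov spaces,'' \emph{J. Mach. Learn.
Res.}, vol. 24, 2023.

\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian,
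``Nearly-tight VC-dimension and pseudodimension bounds for piecewise
linear neural networks,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.

\bibitem{Hau} D. Haussler, ``Sphere packing numbers for subsets of the
Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,''
\emph{J. Combin. Theory Ser. A}, vol. 69, 1995.

\end{thebibliography}

\end{document}
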